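\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,bm,enumerate,fullpage,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title[Slow Convergence and Universality]{Slow Convergence of Adaptive Stochastic Gradient Descents on Manifolds and Universality of Weighted Low-Rank Approximation}
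\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic gradient descent of Yang, Xu and Wu for regularized weighted low-rank approximation approaches the stationary set almost surely. Fix the rank, a positive regularization parameter and a learning-rate exponent in $(\frac12,1)$. We prove that the best rate of approach that can be guaranteed almost surely, along a subsequence, on all $n\times n$ instances is $t^{-2^{-\Theta(n)}}$. This remains true for weights arbitrarily close to uniform. With such weights, and already in rank one, we also show that the solution set can be homeomorphic to any nonempty real projective variety, and that comparing the optimal value with a threshold is $\exists\R$-complete.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{An Adaptive Stochastic Gradient Descent for Weighted Low-Rank Approximation}

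An $n\times n$ \emph{instance} consists of a real matrix $A=[a_{i,j}]$ and weights $w_{i,j}\ge0$ with sum $1$. Given a rank $k$ and a parameter $\lambda\geq 0$, its \emph{solutions} are the minimizers of
\begin{equation}\label{eq-J}
J(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2
\quad\text{subject to}\quad \rank P\le k.
\end{equation}
For $\lambda>0$, Yang, Xu and Wu \cite{YXW25} study this problem on the manifold $M=V_k(\R^n)\times\R^k\times V_k(\R^n)$, where $V_k(\R^n)=\{U\in\R^{n\times k}\mid U^TU=I_k\}$ and $M$ has the induced Euclidean metric. A point $x=(U,\bm\sigma,V)$ represents the matrix $P=\pi(x)=U\diag(\bm\sigma)V^T$. Put
\[
G=J\circ\pi,\qquad g_{i,j}(x)=(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2.
\]
Their Algorithm 3.20 draws independent positions $\omega_t$, with $\Prob(\omega_t=(i,j))=w_{i,j}$, and uses the learning rates of Li and Orabona \cite{LO19}:
\begin{equation}\label{eq-alg}
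x_{t+1}=R_{x_t}(-\eta_t\g_t),\qquad
\eta_t=\frac{\alpha}{\big(\beta+\sum_{i<t}\|\g_i\|^2\big)^{\frac12+\ve}}.
\end{equation}
Here $\g_t=\nabla g_{\omega_t}(x_t)$, and $R$ is the QR retraction on the Stiefel factors and addition on $\R^k$. We call the inputs \emph{admissible} if, as in that algorithm,
\[
x_0\in M,\qquad \alpha>0,\qquad 0<\ve\le\tfrac12,\qquad 0<\kappa<\frac{\lambda}{4k+2\lambda^2},\qquad \beta=(\alpha/\kappa)^{2/(1+2\ve)}.
\]
Write $P_t=\pi(x_t)$, and let $\Cr$ be the image under $\pi$ of the set of stationary points of $G$. By \cite[Proposition 3.21]{YXW25}, $\dist(P_t,\Cr)\to0$ almost surely, where distances are in the Frobenius norm. No rate is given there.

\subsection{Overview and Main Contributions}

We determine how much of a rate can be added to this conclusion. One might expect a good rate when $\lambda$ is large. The quadratic part of $J$ has coefficients $w_{i,j}+\lambda$, and if these are all equal, a truncated singular value decomposition solves the problem. In the best performing experiment of \cite{YXW25}, they differ by less than $4\%$.

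Call the weights \emph{$\delta$-uniform} if $|w_{i,j}/w_0-1|\le\delta$ for some $w_0>0$ and all $i,j$. Fix $k\ge1$ and $0<\delta\le\frac1{16}$. Our results are as follows.
\begin{enumerate}
\item \emph{A lower bound} (Theorem \ref{thm-slow}). Let $\lambda>0$, $n\ge k+2$, $D=2^{\lfloor(n-k+1)/3\rfloor+1}$ and $\frac1{2D-2}<\ve<\frac12$. We construct an instance with $\delta$-uniform weights and a unique solution $P^\ast$. For all admissible inputs, almost every run either stays away from $P^\ast$ in the limit or converges to it at the exact order $t^{-(\frac12-\ve)/(D-2)}$. In the second case, $\dist(P_t,\Cr)$ has the same order. This case has probability close to $1$ if $P_0$ is close to $P^\ast$ and $\kappa$ is small.
\item \emph{An upper bound} (Proposition \ref{prop-upper}). For $\lambda>0$ and $\ve<\frac12$, on every instance, the best iterate between the times $t$ and $2t$ almost surely approaches $\Cr$ with exponent at least $(\frac12-\ve)39^{-k(2n+1)}$. So the worst-case exponent is $2^{-\Theta(n)}$ for fixed $k$ and $\ve$.
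\item \emph{Universality} (Theorem \ref{thm-universal} and Corollary \ref{cor-ER}). For every $\lambda\ge0$, each nonempty real projective variety is homeomorphic to the solution set of an instance with $\delta$-uniform weights. For rational $\lambda$ and $\delta$, the exact decision version of \eqref{eq-J} with such weights is complete for the existential theory of the reals.
\end{enumerate}
For example, take $k=1$, $n=30$ and the value $\ve=\frac1{64}$ used in \cite{YXW25}. The rate in (1) is then $t^{-1/4224}$, however large $\lambda$ is.

The lower bound requires two ingredients. First, small changes of the weights must be able to impose polynomial equations exactly. We start from a matrix whose top singular value is repeated, and perturb the weights by a positive semidefinite matrix. This turns the cost on the top singular subspace into a sum of squares of quadratic forms (Lemma \ref{lemma-rank-one}). Second, a flat minimum alone does not force slow convergence, since a path may arrive from a steep direction. Theorem \ref{thm-main}, which holds on any Riemannian manifold, shows that such paths have probability zero when the sampling noise acts in the flat direction.

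The closest earlier work on the problem itself is by Gillis and Glineur \cite{GG11}. For $\lambda=0$, they proved NP-hardness in rank one, even to inverse polynomial accuracy, using either zero weights or weights of polynomially large ratio. Shitov \cite{Shi16} encoded polynomial systems in exact low-rank matrix completion, a problem that is easy in rank one. Instances with many local minima appear in \cite{OSS14,YZLS21}. In the other direction, nearly uniform weights give a benign landscape for symmetric weighted PCA with a low-rank target \cite{LZT16}, and {\L}ojasiewicz exponents of unweighted factorization problems are computed in \cite{JO26,ERA26}. For stochastic gradient descents, Tadi\'c \cite{Tad15} bounds the error from above in terms of {\L}ojasiewicz exponents, and \cite{JW18} gives two-sided bounds for a quadratic cost. Borrowed techniques are credited where they are used.

\section{A Slow Convergence Theorem}\label{sec-general}

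\subsection{Relevant Concepts}

In this section, $M$ is any smooth Riemannian manifold and $R:TM\to M$ is a $C^2$ retraction, so that $R_x(0)=x$ and $dR_x(0)=\mathrm{id}$. Let $\Omega$ be a finite probability space, let $f(\cdot,\omega):M\to\R$ be smooth for each $\omega\in\Omega$, and let $F=E(f(\cdot,\omega))$. We consider \eqref{eq-alg} with $\g_t=\nabla f(x_t,\omega_t)$, where the $\omega_t$ are independent samples from $\Omega$. We write $p=\frac12+\ve$.

\begin{definition}[{\cite[Definition 2.5]{YXW25}}]
A \emph{$\kappa$-confinement} is a $C^2$ function $\rho$ with compact sublevel sets, together with numbers $\rho_0<\rho_1$, such that for all $\omega\in\Omega$ and $r\in[0,\kappa]$ the vector $\g=\nabla f(x,\omega)$ satisfies
\begin{align*}
\rho(R_x(-r\g))&\le\rho_1 &&\text{if }\rho(x)\le\rho_0,\\
\langle\nabla\rho(x),\g\rangle&\ge\tfrac\kappa2\big|\Hess(\rho\circ R_x)|_{-r\g}(\g,\g)\big| &&\text{if }\rho_0\le\rho(x)\le\rho_1.
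\end{align*}
We put $K_1=\{\rho\le\rho_1\}$ and $G_1=\max_{K_1\times\Omega}\|\nabla f\|$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.7, Lemma 2.19 and its proof]{YXW25}}]\label{thm-YXW}
Suppose that there is a $\kappa$-confinement, $x_0\in K_1$, $\alpha,\beta>0$, $0<\ve\le\frac12$ and $\alpha\beta^{-p}\le\kappa$. Then $x_t\in K_1$ for all $t$, and
\begin{equation}\label{eq-steps}
\sum_{t\ge0}\eta_t^2\|\g_t\|^2\le\frac{\alpha^2}{2\ve\beta^{2\ve}}+\frac{G_1^2\alpha^2}{\beta^{2p}}.
\end{equation}
Almost surely, $\sum_t\eta_t\|\nabla F(x_t)\|^2<\infty$ and $\|\nabla F(x_t)\|\to0$.
\end{theorem}

The following minima have exactly one flat direction.

\begin{definition}\label{def-valley}
Let $D\ge4$ be even. A point $x^\ast$ is a \emph{valley point of order $D$} of $F$ if there are a smooth chart $(\tau,\y)\in\R\times\R^{\dim M-1}$ centered at $x^\ast$ and constants $c,C>0$ such that, near $x^\ast$,
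\[
F(\tau,\y)-F(x^\ast)\ge c(\tau^D+\|\y\|^2)\quad\text{and}\quad F(\tau,0)-F(x^\ast)\le C\tau^D.
\]
The Hessian of $F$ at $x^\ast$ is then positive semidefinite, and $\partial_\tau$ spans its kernel. We call $x^\ast$ \emph{excited} if $\partial_\tau f(x^\ast,\omega)\ne0$ for some $\omega$ of positive probability.
\end{definition}

\begin{lemma}\label{lemma-chart}
Let $x^\ast$ be a valley point of order $D$. There is a chart $(z,\y)$ centered at $x^\ast$ in which
\[
F=F(x^\ast)+z^D+\|\y\|^2.
\]
In particular, $x^\ast$ is an isolated stationary point. Moreover, there are smooth functions $\zeta,Y$ on $M$ and constants $c_0,c_1,C_0>0$ such that $\nabla\zeta(x^\ast)$ spans the kernel of the Hessian and, near $x^\ast$, we have $Y=\|\y\|^2$, $\zeta=z+O(\|\y\|)$ and
\begin{align}
\big|\langle\nabla\zeta,\nabla F\rangle-c_0\zeta^{D-1}\big|&\le C_0(\zeta^D+Y),\label{eq-drift-zeta}\\
\langle\nabla Y,\nabla F\rangle&\ge c_1Y-C_0\zeta^D.\label{eq-drift-Y}
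\end{align}
\end{lemma}

\begin{proof}
In the chart of Definition \ref{def-valley}, the Hessian in $\y$ is positive definite. By the Morse lemma with the parameter $\tau$, a smooth change of $\y$ gives $F=F(x^\ast)+\psi(\tau)+\|\y\|^2$. The number $\psi(\tau)$ is the minimum of $F-F(x^\ast)$ on a slice with fixed $\tau$, so $c\tau^D\le\psi(\tau)\le C\tau^D$. Hence $\psi=\tau^D\psi_1$ with $\psi_1$ smooth and positive. Take $z=\tau\psi_1^{1/D}$.

Let $\sum_jh_j\nabla y_j$ be the orthogonal projection of $\nabla z$ onto the span of the $\nabla y_j$. The functions $h_j$ are smooth. Put $\mathbf n=\nabla z-\sum_jh_j\nabla y_j$ and $\zeta=z-\sum_jh_jy_j$. Then $\nabla\zeta=\mathbf n+O(\|\y\|)$. The vector $\mathbf n$ is nonzero and is annihilated by every $dy_j$, so $\mathbf n(x^\ast)$ spans the kernel of the Hessian. Also,
\[
\langle\nabla\zeta,\nabla F\rangle=D\|\mathbf n\|^2z^{D-1}+O(\|\y\||z|^{D-1}+Y).
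\]
Set $c_0=D\|\mathbf n(x^\ast)\|^2$. Replacing the main term by $c_0\zeta^{D-1}$ leaves a total error $O(\zeta^D+\|\y\|\zeta^{D-2}+Y)$. This proves \eqref{eq-drift-zeta}, because $\|\y\|\zeta^{D-2}\le Y+\zeta^{2D-4}$ and $2D-4\ge D$. Next,
\[
\langle\nabla Y,\nabla F\rangle=\|\nabla Y\|^2+Dz^{D-1}\langle\nabla Y,\nabla z\rangle\ge\tfrac12\|\nabla Y\|^2-O(z^{2D-2}).
\]
Here $\|\nabla Y\|^2$ is comparable to $Y$, and $z^{2D-2}=O(\zeta^D+Y^2)$. This proves \eqref{eq-drift-Y} on a small neighborhood. Extend $\zeta$ and $Y$ to $M$ with a cutoff function.
\end{proof}

\subsection{The Slow Convergence Theorem}

\begin{theorem}\label{thm-main}
Assume that:
\begin{enumerate}
\item the hypotheses of Theorem \ref{thm-YXW} hold, with $\Omega$ finite and each $f(\cdot,\omega)$ smooth;
\item $x^\ast$ is an excited valley point of order $D$;
\item $\frac1{2D-2}<\ve<\frac12$.
\end{enumerate}
Put $\gamma=(\frac12-\ve)/(D-2)$, and let $\Ev$ be the event that $x_t\to x^\ast$. Then:
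\begin{enumerate}[(i)]
\item Almost surely outside $\Ev$, $x^\ast$ is not a limit point of $\{x_t\}$.
\item There is a nonzero $\mathbf v\in T_{x^\ast}M$ such that, almost surely on $\Ev$, the vector $t^\gamma(x_t-x^\ast)$, computed in any smooth chart at $x^\ast$, converges to $\mathbf v$ or to $-\mathbf v$.
\item With the confinement, $\alpha$ and $\ve$ fixed, $\Prob(\Ev)\to1$ as $x_0\to x^\ast$ in $K_1$ and $\beta\to\infty$.
\end{enumerate}
\end{theorem}

We keep these assumptions for the rest of the section. They imply
\[
p<1,\qquad p+(D-2)\gamma=1,\qquad 0<\gamma<\ve.
\]
For a smooth function $h$ on $M$, write $h_t=h(x_t)$ and $\xi^h_t=\langle\nabla h(x_t),\g_t-\nabla F(x_t)\rangle$. The $\xi_t^h$ are martingale differences, and $|\xi_t^h|\le2G_1\|\nabla h(x_t)\|$. Taylor's theorem for $h\circ R_{x_t}$ gives
\begin{equation}\label{eq-step}
h_{t+1}=h_t-\eta_t\langle\nabla h,\nabla F\rangle(x_t)+e^h_t,\qquad
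|e_t^h+\eta_t\xi_t^h|\le C_h\eta_t^2\|\g_t\|^2.
\end{equation}
The constant $C_h$ does not depend on $x_0$ or $\beta$, since all steps start in $K_1$ and have length at most $\kappa G_1$. In pathwise estimates, implied constants may depend on the path.

\begin{lemma}\label{lemma-noise}
There is a constant $\eta_\ast>0$ such that $t^p\eta_t\to\eta_\ast$ almost surely on $\Ev$. For each smooth $h$, the following also holds almost surely on $\Ev$: whenever $\|\nabla h(x_t)\|=O(t^{-\nu})$ with $0\le\nu\le\ve$, both $\sum_{i\ge t}\eta_i\xi_i^h$ and $\sum_{i\ge t}e_i^h$ converge and are $o(t^{-r})$ for every $r<\nu+\ve$.
\end{lemma}

\begin{proof}
On $\Ev$ we have $\|\g_t\|^2-\|\nabla f(x^\ast,\omega_t)\|^2\to0$. By the strong law of large numbers, $t^{-1}\sum_{i<t}\|\g_i\|^2$ tends to $E\|\nabla f(x^\ast,\omega)\|^2$. This limit is positive because $x^\ast$ is excited, which proves the first claim.

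For each rational $r>0$, the martingale $\sum_tt^r\eta_t\xi_t^h$ converges almost surely on the event that its conditional variances have a finite sum. Discard the countably many exceptional null sets. If $\|\nabla h(x_t)\|=O(t^{-\nu})$, these variances are $O(t^{2r-1-2\ve-2\nu})$, which is summable for $r<\nu+\ve$. Summation by parts then gives $\sum_{i\ge t}\eta_i\xi_i^h=o(t^{-r})$. The claim for $e_i^h$ follows since $\sum_{i\ge t}\eta_i^2=O(t^{-2\ve})$.
\end{proof}

The next lemma shows that the steep coordinates decay faster than any bound $t^{-\mu}$, $\mu<\ve$, on the flat one. Its induction follows Chung \cite{Chu54}.

\begin{lemma}\label{lemma-steep}
Almost surely on $\Ev$, if $\zeta_t=O(t^{-\mu})$ with $0<\mu<\ve$, then $Y_t=o(t^{-2\mu})$.
\end{lemma}

\begin{proof}
Choose $\mu<\mu'<\ve'<\ve$ with $\mu'\le2\mu$. Suppose that $Y_t=O(t^{-2\nu})$ with $0\le\nu\le\mu'$, as is the case for $\nu=0$. Put $r=\min\{2\mu',\nu+\ve'\}$. Since $\|\nabla Y\|=O(\sqrt Y)$ near $x^\ast$, Lemma \ref{lemma-noise} gives $\sum_{i\ge t}e_i^Y=o(t^{-r})$. Also $\zeta_t^D=O(t^{-r})$. By \eqref{eq-drift-Y} and \eqref{eq-step}, the sequence $\widehat Y_t=Y_t+\sum_{i\ge t}e_i^Y$ eventually satisfies
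\[
\widehat Y_{t+1}\le(1-c_1\eta_t)\widehat Y_t+C\eta_tt^{-r}
\]
for some $C$. For large $t$ we have $c_1\eta_t<1$ and, because $p<1$, also $(1-\frac12c_1\eta_t)t^{-r}\le(t+1)^{-r}$. Induction gives $\widehat Y_t\le C't^{-r}$ for a sufficiently large $C'\ge2C/c_1$. So we may replace $\nu$ by $\min\{\mu',(\nu+\ve')/2\}$. Finitely many repetitions reach $\nu=\mu'$.
\end{proof}

We now exclude fast paths. On such a path, the present position would determine the sum of the future noise to leading order. Arguments of this kind were developed to prove avoidance of unstable points \cite{Pem90,BD96}. Here we apply one at a minimum.

\begin{lemma}\label{lemma-fast}
Let $\Ev'\subset\Ev$ be the event that $\zeta_t=O(t^{-\mu})$ for some $\mu>\gamma$. Then $\Prob(\Ev')=0$.
\end{lemma}

\begin{proof}
Fix a path in $\Ev'$ on which the preceding lemmas hold for $\zeta$ and $Y$. Put
\[
\mu_\ast=\sup\{\mu<\ve\mid\zeta_t=O(t^{-\mu})\}\in(\gamma,\ve],
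\]
and let $\gamma<\mu<\mu_\ast$. By Lemmas \ref{lemma-steep} and \ref{lemma-noise}, both $Y_t$ and $\sum_{i\ge t}e_i^Y$ are $o(t^{-2\mu})$. Moreover,
$\sum_{i\ge t}\eta_i\zeta_i^D=O(t^{1-p-D\mu})=O(t^{-2\mu})$. Summing \eqref{eq-step} for $h=Y$ and using \eqref{eq-drift-Y}, we obtain $\sum_{i\ge t}\eta_iY_i=O(t^{-2\mu})$. Summing \eqref{eq-step} for $h=\zeta$ and using \eqref{eq-drift-zeta}, we then obtain
\[
\zeta_t=\sum_{i\ge t}\eta_i\xi_i^\zeta+O\big(t^{-\mu-(D-2)(\mu-\gamma)}+t^{-2\mu}\big).
\]
If $\mu$ is close to $\mu_\ast$, the error is $O(t^{-\mu''})$ for some $\mu''>\mu_\ast$. The sum is $o(t^{-r})$ for all $r<\ve$. Thus $\mu_\ast<\ve$ would contradict the definition of $\mu_\ast$. We conclude that $\mu_\ast=\ve$ and
\begin{equation}\label{eq-predict}
\zeta_t=\sum_{i\ge t}\eta_i\xi_i^\zeta+o(t^{-\ve})\quad\text{almost surely on }\Ev'.
\end{equation}

Let $\chi(\omega)=\langle\nabla\zeta(x^\ast),\nabla f(x^\ast,\omega)\rangle$. It has mean zero, and it has positive variance because $x^\ast$ is excited. Define
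\[
N_t=\eta_\ast t^\ve\sum_{i\ge t}i^{-p}\chi(\omega_i).
\]
Its summands are independent and uniformly $O(t^{-1/2})$, and its variance tends to $\eta_\ast^2E(\chi^2)/(2\ve)$. By the central limit theorem, its distribution function converges uniformly to that of a nondegenerate normal law. Since $N_t$ is independent of $\zeta_t$, there is a constant $C$ such that, for every $\vartheta>0$,
\[
\limsup_{t\to\infty}\Prob(|t^\ve\zeta_t-N_t|\le2\vartheta)\le C\vartheta.
\]

Consider the martingale differences $d_i=\eta_i\xi_i^\zeta-\eta_\ast i^{-p}\chi(\omega_i)$. Let $\bar d_i$ be the maximum of $|d_i|$ over the possible values of $\omega_i$. It is determined by $\omega_0,\dots,\omega_{i-1}$, and $i^p\bar d_i\to0$ almost surely on $\Ev$. The variable
\[
N_t'=t^\ve\sum_{i\ge t}d_i\mathbf 1\{i^p\bar d_i\le\vartheta^2\}
\]
has second moment at most $C'\vartheta^4$, with $C'$ independent of $t$ and $\vartheta$. By \eqref{eq-predict}, $t^\ve\zeta_t-N_t-N_t'\to0$ almost surely on $\Ev'$. Fatou's lemma and Chebyshev's inequality give
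\[
\Prob(\Ev')\le\liminf_{t\to\infty}\big(\Prob(|t^\ve\zeta_t-N_t|\le2\vartheta)+\Prob(|N_t'|>\vartheta)\big)\le C\vartheta+C'\vartheta^2.
\]
Let $\vartheta\to0$.
\end{proof}

The last lemma is deterministic.

\begin{lemma}\label{lemma-scalar}
Let $b>0$, $\gamma'>\gamma$ and $\ell=(\gamma/b)^{1/(D-2)}$. Suppose that $\phi_t\to0$, $b_t\to b$, $\sum_{i\ge t}e_i=o(t^{-\gamma'})$ and, for large $t$,
\[
\phi_{t+1}\le\phi_t-b_tt^{-p}\phi_t^{D-1}+e_t.
\]
Then $\limsup t^\gamma\phi_t\le\ell$. Moreover, either $\limsup t^\gamma\phi_t\le-\ell$, or $\phi_t\ge-2t^{-\gamma'}$ for all large $t$.
\end{lemma}

\begin{proof}
Put $\bar e_t=\sum_{i\ge t}e_i$, $\psi_t=\phi_t+\bar e_t$ and $\Psi_t(v)=v-b_tt^{-p}(v-\bar e_t)^{D-1}$. For large $t$, we have $\psi_{t+1}\le\Psi_t(\psi_t)$, and $\Psi_t$ is increasing on $[-1,1]$. Call a sequence $v_t\to0$ a barrier if $\Psi_t(v_t)\le v_{t+1}$ for large $t$. For a barrier, either $\psi_t\le v_t$ for all large $t$, or $\psi_t>v_t$ for all large $t$.

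If $\ell'>\ell$, then $v_t=\ell't^{-\gamma}$ is a barrier, because
\[
\Psi_t(v_t)-v_t\sim-b(\ell')^{D-1}t^{-1-\gamma},\qquad v_{t+1}-v_t\sim-\gamma\ell't^{-1-\gamma}.
\]
Suppose that $\psi_t>v_t$ for all large $t$. Then $\phi_t\sim\psi_t$, and the recursion gives
\[
\psi_{t+1}^{2-D}\ge\psi_t^{2-D}+(D-2)(b+o(1))t^{-p}.
\]
Summation yields $\psi_t^{2-D}\ge(b/\gamma+o(1))t^{1-p}$. Hence $\limsup t^\gamma\psi_t\le\ell$, a contradiction. This proves the first claim.

The sequence $v_t=-t^{-\gamma'}$ is also a barrier, because $\Psi_t(v_t)-v_t=o(t^{-1-\gamma'})$ and $v_{t+1}-v_t\sim\gamma't^{-1-\gamma'}$. If $\psi_t>v_t$ eventually, then $\phi_t\ge-2t^{-\gamma'}$ eventually. Otherwise $\phi_t\sim\psi_t<0$, and
\[
|\psi_{t+1}|^{2-D}\le|\psi_t|^{2-D}+(D-2)(b+o(1))t^{-p}.
\]
Summation now yields $\liminf t^\gamma|\psi_t|\ge\ell$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
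(i) The iterates lie in a compact set, and the steps tend to zero by \eqref{eq-steps}. So the set of limit points is connected. Almost surely it consists of stationary points, among which $x^\ast$ is isolated. If it contains $x^\ast$, it therefore equals $\{x^\ast\}$.

(ii) Put $C_1=(C_0+1)/c_1$, $C_2=C_0(1+C_1)$ and $\phi^\pm=\pm\zeta+C_1Y$. By \eqref{eq-drift-zeta} and \eqref{eq-drift-Y}, near $x^\ast$,
\[
\langle\nabla\phi^\pm,\nabla F\rangle\ge c_0(\pm\zeta)^{D-1}-C_2\zeta^D+Y\ge(c_0-C_2\phi^\pm)(\phi^\pm)^{D-1}.
\]
The second inequality holds because $v\mapsto c_0v^{D-1}-C_2v^D$ has derivative zero at $0$, so replacing $\pm\zeta$ by $\phi^\pm$ changes its value by $o(Y)$. Fix $\gamma'\in(\gamma,\ve)$. By \eqref{eq-step} and Lemma \ref{lemma-noise}, almost surely on $\Ev$, Lemma \ref{lemma-scalar} applies to both $\phi_t^+$ and $\phi_t^-$, with $b=c_0\eta_\ast$.

Since $\pm\zeta\le\phi^\pm$ near $x^\ast$, we get $\limsup t^\gamma|\zeta_t|\le\ell$. Lemma \ref{lemma-steep} then gives $Y_t=o(t^{-2\gamma})$. If both $\phi_t^+$ and $\phi_t^-$ are eventually at least $-2t^{-\gamma'}$, then $|\zeta_t|\le C_1Y_t+2t^{-\gamma'}$, and the path lies in the null event $\Ev'$. Otherwise, $\limsup t^\gamma\phi_t^\pm\le-\ell$ for one of the signs, and $t^\gamma\zeta_t\to\mp\ell$. In the chart of Lemma \ref{lemma-chart}, this means that $t^\gamma(z(x_t),\y(x_t))\to(\mp\ell,0)$. Take $\mathbf v=\ell\,\partial_z$.

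(iii) Choose $r>0$ so small that $\{z^D+\|\y\|^2\le r\}$ is a compact subset of that chart. Let $\varphi$ be smooth and nondecreasing, with $\varphi(0)=0$ and $\varphi=1$ on $[r,\infty)$. Put $h=\varphi(F-F(x^\ast))$ in the chart and $h=1$ elsewhere. Then $h$ is smooth and nonnegative, and $\langle\nabla h,\nabla F\rangle\ge0$. Also, $h=1$ at every stationary point other than $x^\ast$. By (i), $h_t\to1$ almost surely outside $\Ev$. So \eqref{eq-step} and \eqref{eq-steps} give
\[
1-\Prob(\Ev)\le\liminf_{t\to\infty}E(h_t)\le h(x_0)+C_h\Big(\frac{\alpha^2}{2\ve\beta^{2\ve}}+\frac{G_1^2\alpha^2}{\beta^{2p}}\Big).
\]
The right side tends to zero in the stated limit.
\end{proof}

\section{An Application: Weighted Low-Rank Approximation}

\subsection{The Weights and the Data}\label{subsec-construction}

Fix $\lambda\ge0$, $k\ge1$, $0<\delta\le\frac1{16}$ and $n\ge k+2$. Put $N=n-k+1$ and $s=\lfloor N/3\rfloor$. We group the first $3s$ coordinates of $\R^N$ into triples and define $q:\R^N\to\R^s$ by
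\[
q_l(u)=u_{3l-2}^2+u_{3l-1}^2-u_{3l}^2,\qquad l=1,\dots,s.
\]
Let $H=[h_{i,j}]$ be the $n\times n$ block diagonal matrix consisting of $s$ copies of
\[
\begin{bmatrix}1&1&-1\\1&1&-1\\-1&-1&1\end{bmatrix}
\]
followed by zeros. Its entries have sum $s$, and
\begin{equation}\label{eq-H}
\sum_{i,j\le N}h_{i,j}u_i^2v_j^2=\langle q(u),q(v)\rangle.
\end{equation}

\begin{definition}\label{def-instance}
Let $L\subset\R^N$ be a linear subspace with orthogonal projection $\Pi$. Let $\Sigma=\diag(10k+1,\dots,11k-1)$, which is empty if $k=1$, and let $B=[b_{i,j}]=\diag(\Pi,\Sigma)$. The \emph{instance of $L$} is given by
\[
w_0=\frac1{n^2+\delta s},\qquad w_{i,j}=w_0(1+\delta h_{i,j}),\qquad a_{i,j}=\frac{w_0+\lambda}{w_{i,j}}\,b_{i,j}.
\]
\end{definition}

These weights have sum $1$, are $\delta$-uniform, and depend on neither $L$ nor $\lambda$. Put $\theta=\delta w_0/(w_0+\lambda)\in(0,\frac1{16}]$, so that $w_{i,j}+\lambda=(w_0+\lambda)(1+\theta h_{i,j})$. Split $P$ into four blocks, with $P_{11}$ of size $N\times N$. Expanding the squares in \eqref{eq-J} gives
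\begin{equation}\label{eq-J-Phi}
J(P)=J_0+(w_0+\lambda)\Phi(P),\qquad J_0=\sum_{i,j}w_{i,j}a_{i,j}^2-(w_0+\lambda)(1+\|\Sigma\|_F^2),
\end{equation}
where
\begin{align*}
\Phi(P)&=\Phi_1(P_{11})+\|P_{12}\|_F^2+\|P_{21}\|_F^2+\|P_{22}-\Sigma\|_F^2,\\
\Phi_1(X)&=1-2\langle\Pi,X\rangle+\sum_{i,j\le N}(1+\theta h_{i,j})X_{i,j}^2.
\end{align*}

\begin{lemma}\label{lemma-rank-one}
Let $X=\sigma uv^T$, where $\sigma\ge0$ and $u,v\in\R^N$ are unit vectors. Put
\[
\Delta=\|\Pi(u-v)\|^2+\|(I-\Pi)u\|^2+\|(I-\Pi)v\|^2.
\]
Then $\|u-v\|^2\le2\Delta$. If $\sigma>2$, then $\Phi_1(X)>0$. If $\sigma\le2$, then
\begin{equation}\label{eq-rank-one}
\Phi_1(X)\ge(\sigma-1)^2+\tfrac12\sigma\Delta+\tfrac12\theta\sigma^2\|q(u)\|^2.
\end{equation}
Finally, $\Phi_1(uu^T)=\theta\|q(u)\|^2$ if $u\in L$.
\end{lemma}

\begin{proof}
The first claim follows by splitting $u-v$ along $L$ and $L^\perp$. Since $\Delta=2-2u^T\Pi v$, Equation \eqref{eq-H} gives
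\[
\Phi_1(X)=(\sigma-1)^2+\sigma\Delta+\theta\sigma^2\langle q(u),q(v)\rangle.
\]
This proves the last claim. As $\|q(u)\|,\|q(v)\|\le1$, it also gives $\Phi_1(X)\ge(\frac14-\theta)\sigma^2>0$ for $\sigma>2$. Next, $\|q(u)-q(v)\|\le\sum_i|u_i^2-v_i^2|\le2\|u-v\|$, so
\[
\langle q(u),q(v)\rangle\ge\tfrac12\|q(u)\|^2-\tfrac12\|q(u)-q(v)\|^2\ge\tfrac12\|q(u)\|^2-4\Delta.
\]
For $\sigma\le2$ we have $4\theta\sigma^2\le\sigma/2$, and \eqref{eq-rank-one} follows.
\end{proof}

The block $\Sigma$ uses up all but one unit of the rank.

\begin{lemma}\label{lemma-rank-k}
Suppose that $\rank P\le k$ and $\Phi(P)\le1$. Then $P_{22}$ is invertible, $X=P_{11}-P_{12}P_{22}^{-1}P_{21}$ has rank at most one, and
\begin{equation}\label{eq-rank-k}
\Phi(P)\ge\Phi_1(X)+\tfrac12\big(\|P_{12}\|_F^2+\|P_{21}\|_F^2\big)+\|P_{22}-\Sigma\|_F^2.
\end{equation}
Here $X=P$ if $k=1$. Consequently, $\Phi\ge0$ on the matrices of rank at most $k$, and its zero set there is
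\begin{equation}\label{eq-zero-set}
\{\diag(uu^T,\Sigma)\mid u\in L,\ \|u\|=1,\ q(u)=0\}.
\end{equation}
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{eq-rank-k} and Lemma \ref{lemma-rank-one}. For the others we may assume that $k\ge2$. Write $\|\cdot\|_\ast$ for the nuclear norm and $r=\|P_{12}\|_F^2+\|P_{21}\|_F^2$. Since $\langle\Pi,P_{11}\rangle\le\|P_{11}\|_\ast\le\sqrt k\|P_{11}\|_F$,
\[
\Phi_1(P_{11})\ge1+\tfrac12\|P_{11}\|_F^2-2\sqrt k\|P_{11}\|_F\ge1+\tfrac14\|P_{11}\|_F^2-4k.
\]
Hence $\frac14\|P_{11}\|_F^2+r+\|P_{22}-\Sigma\|_F^2\le4k$. The singular values of $P_{22}$ are therefore at least $10k-2\sqrt k\ge8k$. The Schur complement $X$ has rank $\rank P-(k-1)\le1$.

The matrix $Z=P_{12}P_{22}^{-1}P_{21}$ satisfies $\|Z\|_F\le\|Z\|_\ast\le r/(16k)\le\frac14$. So $\|X\|_F\le4\sqrt k+\frac14$. The quadratic function $\Phi_1$ is convex, and therefore
\[
\Phi_1(X+Z)\ge\Phi_1(X)-\big(\tfrac{17}8\|X\|_F+2\big)\|Z\|_\ast\ge\Phi_1(X)-8k\|Z\|_\ast\ge\Phi_1(X)-\tfrac r2.\qedhere
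\]
\end{proof}

\subsection{Universality}

\begin{theorem}\label{thm-universal}
Fix $\lambda\ge0$, $k\ge1$ and $0<\delta\le\frac1{16}$. Let $\mathcal Z\subset\R\mathrm P^{d-1}$ be the common zero set of finitely many real quadratic forms. There are an instance of size $n=3d^3+k-1$ with $\delta$-uniform weights and a number $J_0$ such that:
\begin{itemize}
\item if $\mathcal Z$ is empty, the optimal value is greater than $J_0$;
\item otherwise the optimal value is $J_0$, and the solution set is homeomorphic to $\mathcal Z$.
\end{itemize}
If $\lambda$, $\delta$ and the forms are rational, then the instance and $J_0$ are rational and computable in polynomial time.
\end{theorem}

After a Veronese embedding, every real projective variety is cut out by quadratic forms. So the theorem realizes all nonempty real projective varieties. The proof describes the Veronese variety by quadrics of rank three, as in \cite{HLMP21}.

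\begin{proof}
Here $s=d^3$. Index the triples of coordinates by $(i,j,l)\in\{1,\dots,d\}^3$. For a symmetric $d\times d$ matrix $S$, let $\iota(S)\in\R^N$ have the triples
\[
\big(2\mathbf a^TS\mathbf b,\ \ \mathbf a^TS\mathbf a-\mathbf b^TS\mathbf b,\ \ \mathbf a^TS\mathbf a+\mathbf b^TS\mathbf b\big),\qquad \mathbf a=\mathbf e_i,\quad \mathbf b=\mathbf e_j+\mathbf e_l.
\]
The map $\iota$ is linear and injective. The condition $q(\iota(S))=0$ says that
\[
(S_{i,j}+S_{i,l})^2=S_{i,i}(S_{j,j}+2S_{j,l}+S_{l,l})\quad\text{for all }i,j,l.
\]
The case $j=l$ gives $S_{i,j}^2=S_{i,i}S_{j,j}$. The general case then gives $S_{i,j}S_{i,l}=S_{i,i}S_{j,l}$. So a nonzero solution has a nonzero diagonal entry and equals $\pm zz^T$ for some $z\in\R^d$. Conversely, these matrices are solutions.

Write the given forms as $z^TQ_mz$, and take the instance of
\[
L=\iota\big(\{S\mid\langle Q_m,S\rangle=0\text{ for all }m\}\big).
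\]
Send $[z]\in\mathcal Z$ to $\diag(uu^T,\Sigma)$, where $u=\iota(zz^T)/\|\iota(zz^T)\|$. This is a continuous bijection from the compact space $\mathcal Z$ onto the set \eqref{eq-zero-set}, hence a homeomorphism. The minimum in \eqref{eq-J} is attained because the weights are positive. Both alternatives now follow from \eqref{eq-J-Phi} and Lemma \ref{lemma-rank-k}. In the rational case, $\Pi$ is rational and is computable by Gaussian elimination.
\end{proof}

The class $\exists\R$, which contains NP, consists of the problems reducible in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients.

\begin{corollary}\label{cor-ER}
Fix $k\ge1$ and rational numbers $\lambda\ge0$ and $0<\delta\le\frac1{16}$. Given a rational instance with $\delta$-uniform weights and a rational threshold, it is $\exists\R$-complete to decide whether the optimal value of \eqref{eq-J} is at most the threshold.
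\end{corollary}

\begin{proof}
For membership, write $P$ as a product of an $n\times k$ and a $k\times n$ matrix. For hardness, we use the following $\exists\R$-complete problem from \cite{AAM22}: decide whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ has a solution with all variables in $[\frac12,2]$. Introduce new variables $z_0$ and $z_i'$. Replace the equations by the quadratic forms $(z_i-z_0)z_0$, $(z_i+z_j-z_l)z_0$ and $z_iz_j-z_0^2$. For each original variable, add the form
\[
(2z_i-z_0)(2z_0-z_i)-(z_i')^2.
\]
If $z_0=0$, the added forms vanish only when all variables vanish. If $z_0=1$, they express that $z_i\in[\frac12,2]$. So the forms have a common real projective zero exactly when the system is solvable. Apply Theorem \ref{thm-universal}.
\end{proof}

\subsection{The Valley Point}

We now let $L$ encode repeated squaring, the standard source of large {\L}ojasiewicz exponents (see \cite{Kol99}). For $z=(z_0,\dots,z_s)\in\R^{s+1}$, put $z_{s+1}=0$. Let $\jmath(z)\in\R^N$ have first triple
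\[
\Big(\frac{z_0-z_2+2z_1}{\sqrt2},\ \ \frac{z_0-z_2-2z_1}{\sqrt2},\ \ z_0+z_2\Big),
\]
$l$th triple $(2z_l,\ z_0-z_{l+1},\ z_0+z_{l+1})$ for $2\le l\le s$, and zeros elsewhere. The first triple is rotated so that the sampling noise acts in the flat direction. The map $\jmath$ is linear and injective, and
\begin{equation}\label{eq-chain}
q_l(\jmath(z))=4(z_l^2-z_0z_{l+1}),\qquad l=1,\dots,s.
\end{equation}

\begin{proposition}\label{prop-valley}
The instance of $L=\jmath(\R^{s+1})$ has a unique solution $P^\ast$. The set $\pi^{-1}(P^\ast)$ is finite. Each of its points is a valley point of $G$ of order $D=2^{s+1}$, and is excited for the sample functions $g_{i,j}$.
\end{proposition}

\begin{proof}
If $q(\jmath(z))=0$, then \eqref{eq-chain} gives successively $z_s=0,\dots,z_1=0$. By Lemma \ref{lemma-rank-k}, the only solution is
\[
P^\ast=\diag(u^\ast(u^\ast)^T,\Sigma),\qquad u^\ast=\jmath(1,0,\dots,0)/\sqrt{2s}.
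\]

\emph{The map $\pi$.} The $k$ nonzero singular values of $P^\ast$ are distinct. So at any $(U,\bm\sigma,V)\in\pi^{-1}(P^\ast)$, the numbers $\sigma_i^2$ are distinct and positive. Suppose that $d\pi(\dot U,\dot{\bm\sigma},\dot V)=0$. Projecting onto the orthogonal complements of the columns of $U$ and of $V$ shows that $\dot U=U\Xi$ and $\dot V=V\Xi'$, where $\Xi,\Xi'$ are skew-symmetric. Then
\[
\Xi\diag(\bm\sigma)+\diag(\dot{\bm\sigma})-\diag(\bm\sigma)\Xi'=0.
\]
The diagonal entries give $\dot{\bm\sigma}=0$. The others give $\Xi_{i,j}\sigma_j=\sigma_i\Xi'_{i,j}$ and $\Xi_{i,j}\sigma_i=\sigma_j\Xi'_{i,j}$, so $\Xi=\Xi'=0$. Both $M$ and the manifold of rank-$k$ matrices have dimension $2nk-k^2$. Hence $\pi$ is a local diffeomorphism between them at this point. Since $\|\pi(U,\bm\sigma,V)\|_F=\|\bm\sigma\|$, the map $\pi$ is proper, and so $\pi^{-1}(P^\ast)$ is finite. It now suffices to work with $\Phi$ on the rank-$k$ matrices near $P^\ast$.

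\emph{The chart.} These matrices are parametrized by $P_{12},P_{21},P_{22}$ and the Schur complement $X=\sigma uv^T$, where $\sigma$ is near $1$ and $u,v$ are unit vectors near $u^\ast$. Write
\[
u=\frac{\jmath(1,z_1,\dots,z_s)+\mathbf w}{\|\jmath(1,z_1,\dots,z_s)+\mathbf w\|},\qquad \mathbf w\in L^\perp,
\]
and describe $v$ by the orthogonal projection $\mathbf w'$ of $v-u$ onto $(u^\ast)^\perp$. Replace $z_1,\dots,z_s$ by $\tau=z_1$ and $y_l=z_l^2-z_{l+1}$ for $1\le l<s$. Then $\tau$ and
\[
\y=(y_1,\dots,y_{s-1},\ \sigma-1,\ \mathbf w,\ \mathbf w',\ P_{12},\ P_{21},\ P_{22}-\Sigma)
\]
form a smooth chart centered at $P^\ast$.

\emph{The order.} By \eqref{eq-rank-one} and \eqref{eq-rank-k}, each of $\sigma-1$, $\mathbf w$, $\mathbf w'$, $P_{12}$, $P_{21}$, $P_{22}-\Sigma$ and $q(u)$ is $O(\sqrt\Phi)$ near $P^\ast$. Therefore
\[
4(y_1,\dots,y_{s-1},z_s^2)=q(\jmath(1,z_1,\dots,z_s))=O(\|q(u)\|+\|\mathbf w\|)=O(\sqrt\Phi).
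\]
Since $z_s^2=\tau^{2^s}+O(\|\y\|)$, we obtain $\tau^D+\|\y\|^2=O(\Phi)$. On the curve $\y=0$, the matrix is $\diag(u(\tau)u(\tau)^T,\Sigma)$, where $u(\tau)$ is the normalization of $\jmath(1,\tau,\tau^2,\tau^4,\dots,\tau^{2^{s-1}})$. There $\Phi=\theta\|q(u(\tau))\|^2=O(\tau^D)$. These are the two inequalities of Definition \ref{def-valley}.

\emph{Excitation.} The Frobenius norm is constant on this curve. So, at $\tau=0$,
\[
\partial_\tau g_{1,1}=-4\big(a_{1,1}-u_1(0)^2\big)u_1(0)u_1'(0).
\]
The vector $\jmath(0,1,0,\dots,0)=(\sqrt2,-\sqrt2,0,\dots,0)$ lies in $L$ and is orthogonal to $u^\ast$. It follows that $\Pi_{1,1}\ge\frac12$ and $u_1'(0)=1/\sqrt s$. Also $u_1(0)=1/(2\sqrt s)$. Hence
\[
a_{1,1}\ge\frac1{2(1+\delta)}>\frac14\ge u_1(0)^2.
\]
Thus $\partial_\tau g_{1,1}\ne0$, and the position $(1,1)$ has positive probability.
\end{proof}

\subsection{The Rate of the Algorithm}

\begin{theorem}\label{thm-slow}
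Assume that:
\begin{enumerate}
\item $\lambda>0$, $k\ge1$, $0<\delta\le\frac1{16}$ and $n\ge k+2$;
\item $D=2^{\lfloor(n-k+1)/3\rfloor+1}$ and $\frac1{2D-2}<\ve<\frac12$.
\end{enumerate}
Put $\gamma=(\frac12-\ve)/(D-2)$. Run \eqref{eq-alg}, with any admissible $\alpha$, $\kappa$ and $x_0$, on the instance of Proposition \ref{prop-valley}, which has $\delta$-uniform weights and the unique solution $P^\ast$. Almost surely, one of the following holds:
\begin{enumerate}[(a)]
\item $\liminf_{t\to\infty}\|P_t-P^\ast\|_F>0$;
\item $t^\gamma\|P_t-P^\ast\|_F$ has a finite positive limit, and $\dist(P_t,\Cr)=\|P_t-P^\ast\|_F$ for all large $t$.
\end{enumerate}
For fixed $\alpha$, the probability of (b) tends to $1$ as $P_0\to P^\ast$ and $\kappa\to0$.
\end{theorem}

\begin{proof}
By \cite[Proposition 3.19]{YXW25}, $\rho=\|\bm\sigma\|^2$ is a $\kappa$-confinement for every admissible $\kappa$, with a suitable $\rho_0$ and any sufficiently large $\rho_1$. So Theorem \ref{thm-main} applies at each of the finitely many points of $\pi^{-1}(P^\ast)$. If none of them is a limit point of the bounded sequence $\{x_t\}$, then (a) holds. Otherwise, almost surely $x_t$ converges to one of them, and $t^\gamma(P_t-P^\ast)\to\pm d\pi(\mathbf v)\ne0$. These points are isolated stationary points and $\pi$ is proper, so $P^\ast$ is isolated in $\Cr$. This gives (b).

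For the last claim, fix an admissible $\kappa_0$ and such a $\kappa_0$-confinement with $\rho_1>\|P^\ast\|_F^2$. It serves for all runs with $\kappa\le\kappa_0$ and $P_0$ close to $P^\ast$. As $\kappa\to0$ we have $\beta\to\infty$, and as $P_0\to P^\ast$ the point $x_0$ approaches $\pi^{-1}(P^\ast)$. Apply Theorem \ref{thm-main}(iii).
\end{proof}

For the upper bound we use the effective {\L}ojasiewicz inequality of Kurdyka and Spodzieja.

\begin{lemma}[{\cite{KS14}; see \cite[Inequality (KS$_2$)]{KSS14}}]\label{lemma-KS}
Let $T:\R^m\to\R^{m'}$ be a polynomial map of degree $d\geq1$ with $T^{-1}(0)\ne\emptyset$. There is a $c>0$ such that, for all $x\in\R^m$,
\[
\|T(x)\|\ge c\left(\frac{\dist(x,T^{-1}(0))}{1+\|x\|^2}\right)^{d(6d-3)^{m-1}}.
\]
\end{lemma}

\begin{proposition}\label{prop-upper}
Let $\lambda>0$ and $0<\ve<\frac12$. For every $n\times n$ instance and all admissible inputs, almost surely
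\[
\min_{t\le i<2t}\dist(P_i,\Cr)=o(t^{-\gamma_0}),\qquad \gamma_0=(\tfrac12-\ve)\,39^{-k(2n+1)}.
\]
\end{proposition}

\begin{proof}
The function $G$ is the restriction of a polynomial of degree at most $6$ in $m=k(2n+1)$ variables. The projection onto the tangent space of $V_k(\R^n)$ at $U$ is $\xi\mapsto\xi-\frac12U(U^T\xi+\xi^TU)$. So $T=(\nabla G,\ U^TU-I_k,\ V^TV-I_k)$ is given by a polynomial map of degree at most $7$ on $\R^m$. Its zero set is the set of stationary points of $G$, which is nonempty because $G$ attains its minimum.

The map $\pi$ is Lipschitz on bounded sets, and $2\cdot7\cdot39^{m-1}\le39^m$. So Lemma \ref{lemma-KS} gives
\[
\dist(\pi(x),\Cr)^{39^m}\le C\|\nabla G(x)\|^2\quad\text{for }x\in K_1.
\]
By Theorem \ref{thm-YXW}, $\sum_{t\le i<2t}\eta_i\dist(P_i,\Cr)^{39^m}\to0$ almost surely. Finally, $\eta_i\ge\alpha(\beta+G_1^2i)^{-p}$, so $\sum_{t\le i<2t}\eta_i$ is at least a positive multiple of $t^{\frac12-\ve}$.
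\end{proof}

\begin{corollary}\label{cor-exponent}
Fix $\lambda>0$, $k\ge1$ and $0<\ve<\frac12$. Let $\Gamma_n$ be the supremum of the numbers $r$ such that $\liminf_tt^r\dist(P_t,\Cr)=0$ almost surely, for every $n\times n$ instance and all admissible $\alpha$, $\kappa$ and $x_0$. For all large $n$,
\[
\frac{\frac12-\ve}{39^{k(2n+1)}}\ \le\ \Gamma_n\ \le\ \frac{\frac12-\ve}{2^{\lfloor(n-k+1)/3\rfloor+1}-2}.
\]
In particular, $\Gamma_n=2^{-\Theta(n)}$. For any $\delta>0$, the same bounds hold if only $\delta$-uniform weights are allowed.
\end{corollary}

\begin{proof}
The first inequality follows from Proposition \ref{prop-upper}. For the second, choose inputs for which alternative (b) of Theorem \ref{thm-slow} has positive probability.
\end{proof}

\begin{remark}
In \cite[Remark 3.22]{YXW25}, slow convergence is attributed to small $\lambda$, which forces a small initial learning rate. The exponent in Theorem \ref{thm-slow} is a separate obstruction, since it does not depend on $\lambda$, $\alpha$ or $\kappa$. Our lower bound is asymptotic and concerns specially constructed data. We have not treated the endpoint $\ve=\frac12$, and Corollary \ref{cor-exponent} leaves open both the base of the exponential and its dependence on $k$.
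\end{remark}

\end{document}
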